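# Bayesian Online Bounds in Polynomial Time, without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Ng (2004) proved that Bayesian model averaging has logarithmic regret, on arbitrary data, for every generalized linear model whose logloss has bounded curvature. The known efficient ways of obtaining such a bound require the loss to be convex. We remove this requirement. For any such model with positive Fisher information, and any fixed bound on the comparator's norm, we give a polynomial-time predictor that meets their bound up to an arbitrarily small additive constant. The bound also improves: its worst-case curvature can be replaced by any constant above the maximal Fisher information, which is optimal for location models. A second version of the predictor loses at most $\epsilon$ more than model averaging on every sequence, although model averaging itself is NP-hard to approximate. Under a standard hardness assumption, neither the information condition nor the norm bound can be dropped.

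## 1 Introduction

Bayesian prediction has strong guarantees even when the data are chosen by an adversary. Consider a generalized linear model in $n$ dimensions, with inputs in the unit ball and a logloss whose second derivative is bounded by $c$. Kakade and Ng (2004, Theorem 2.2) showed that Bayesian model averaging (BMA) with the prior $\mathcal N(0,\nu^2I_n)$ satisfies

$$L_{\rm BMA}(S)\le L_{\theta^*}(S)+\frac{\|\theta^*\|^2}{2\nu^2}+\frac n2\log\Big(1+\frac{Tc\nu^2}{n}\Big)\tag{1}$$

for every sequence $S$ of $T$ examples and every parameter $\theta^*$. Convexity plays no part in this result. It covers Student-$t$ regression and logistic regression with flipped labels, models that are used because the data cannot be trusted. For such models, however, the posterior need not be log-concave, and (1) comes with no efficient algorithm.

Later work has taken two directions. On the statistical side, Kakade, Seeger and Foster (2005) replaced the last term of (1) by a log-determinant, and Shamir (2020) and Wu et al. (2022) gave refined upper and lower bounds. On the computational side, Foster et al. (2018) and Di Gennaro et al. (2026) obtained the order of (1) for logistic regression by log-concave sampling. Jézéquel et al. (2020) gave a much faster method with a worse dependence on the comparator's norm. All three algorithms rely on convexity.

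Less is known without convexity. Nickl and Wang (2020) and Altmeyer (2022) sample non-log-concave posteriors in polynomial time, for randomly generated data and from a starting point in a region of positive curvature. McDonald and Barron (2024) write neural network posteriors as tractable mixtures of log-concave densities for arbitrary data. At a fixed temperature, they need the number of parameters to grow quadratically with the sample size. For a single neuron under the square loss, Frei et al. (2020) obtain a constant multiple of the best risk. We know of no published polynomial-time algorithm with regret $O(n\log T)$ on adversarial data for a general class of non-convex likelihoods.

We give one for every twice continuously differentiable model with bounded curvature and positive Fisher information, against comparators with $\|\theta^*\|\le B$. Our main result, Theorem 2.5, attains (1) up to an additive $\epsilon$, in every dimension, once $T$ exceeds a constant. It also lowers $c$ to any constant above the largest Fisher information on $[-B,B]$, a bound that BMA itself does not satisfy. Theorem 2.6 shows that the loss of BMA, under any log-concave prior on the ball, can be matched on every sequence in polynomial time. The degree of the polynomial depends on the model and on $B$, and it is large. Our results concern tractability, and for logistic regression the earlier algorithms remain preferable.

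The algorithm lets each parameter bet on the curvature of the loss. If a parameter were correct, the observed curvature would be positive on average. Labels that make the loss non-convex therefore enrich a gambler, and the winnings pay for a penalty that restores convexity. The closest earlier idea is due to Takeuchi and Barron (1998). They tilt a mixture by the gap between observed and expected information to obtain asymptotically minimax regret in fixed dimension. We also use the perceptron argument of Novikoff (1962), the enumeration of a learner's update rounds from Ben-David et al. (2009), and the Golden–Thompson method of Ahlswede and Winter (2002).

## 2 Weighted Model Averaging

We begin with notation. The model is $p(y|\theta^\top x)$ with $\theta,x\in\mathbb R^n$, and $f_y(z)=-\log p(y|z)$. Integrals over $y$ are sums when the labels are discrete, and $E_z$ is expectation over $Y\sim p(\cdot|z)$. We call the model *regular* if every $f_y$ is twice continuously differentiable and, for all $y$ and $z$,

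$$|f_y''(z)|\le c,\qquad \mathcal I(z):=E_z[f_Y''(z)]>0 .$$

By Taylor's theorem, $p(y|z+u)/p(y|z)$ is within a factor $e^{cu^2/2}$ of $e^{-uf'_y(z)}$. Hence $f_Y'(z)$ has all exponential moments, and $\int p(y|z)dy=1$ may be differentiated twice under the integral. This shows that $\mathcal I(z)=E_z[f_Y'(z)^2]$ is the Fisher information.

Student-$t$ regression with $d$ degrees of freedom is regular and non-convex, with $c=(d+1)/d$ and $\mathcal I=(d+1)/(d+3)$. Logistic regression with labels flipped at a rate in $(0,1/2)$ is also regular and non-convex.

Let $S$ be any sequence of examples $(x^{(t)},y^{(t)})$, $t\le T$, with $\|x^{(t)}\|\le1$, and let $S_t$ be its first $t$ terms. A *predictor* is a nonnegative function $q(y|x^{(t)},S_{t-1})$ with integral at most one over $y$. (Normalizing it can only reduce its loss.) We write

$$L_q(S)=-\sum_{t=1}^T\log q(y^{(t)}|x^{(t)},S_{t-1}),\qquad L_\theta(S)=\sum_{t=1}^Tf_{y^{(t)}}(\theta^\top x^{(t)}).$$

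For a prior $p_0$, the loss of BMA is $L_{\rm BMA}(S)=-\log\int e^{-L_\theta(S)}p_0(\theta)d\theta$.

A predictor is *efficient* if a randomized algorithm evaluates it at any given $y$, within a factor $1\pm\eta$ with probability $3/4$, in time polynomial in $n$, $T$, $1/\eta$ and $G$. Here $G$ is the largest $|f_y'(0)|$ among the labels involved, which is bounded in both examples above. When $\nu$ is an input, we also allow polynomial dependence on $1/\nu$. We work in real arithmetic, with access to elementary functions, symmetric eigendecompositions, $f_y$, and the extreme values of $f_y''$ on an interval.

Taking medians makes the failure probability exponentially small. With finitely many labels, one can take $\eta=\epsilon/3T$ and normalize the estimates. This gives explicit probability forecasts whose total extra loss is at most $\epsilon$ with high probability.

### 2.1 A Variational Bound with Weights

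Let $W_t(\theta)\ge0$ be weights depending on $S_t$, with $W_0$ a constant. Call them *valid* if, for all $\theta$, $S_{t-1}$ and $x^{(t)}$,

$$\int p(y^{(t)}|\theta^\top x^{(t)})\,W_t(\theta)\,dy^{(t)}\le W_{t-1}(\theta).\tag{2}$$

Given $p_0\ge0$ with $\int p_0\le1$, put

$$Z_t=\int e^{-L_\theta(S_t)}W_t(\theta)p_0(\theta)\,d\theta .$$

In our applications $0<Z_t<\infty$. *Weighted model averaging* (WMA) predicts $Z_t/Z_{t-1}$, regarded as a function of $y^{(t)}$. The next lemma extends Lemma 2.1 of Kakade and Ng (2004), which is the case $W_t\equiv1$.

**Lemma 2.1:** *If the weights are valid, then WMA is a predictor. For every density $Q$,*

$$L_{\rm WMA}(S)\le\log W_0-\log Z_T\le\log W_0+E_{\theta\sim Q}\big[L_\theta(S)-\log W_T(\theta)\big]+KL(Q\|p_0).$$

**Proof:** By (2), $\int Z_t\,dy^{(t)}\le Z_{t-1}$. The loss telescopes to $\log Z_0-\log Z_T$, and $Z_0\le W_0$. Finally, apply Jensen's inequality to $Z_T\ge E_Q[e^{-L_\theta(S)}W_Tp_0/Q]$. $\square$

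### 2.2 Weights that Restore Convexity

Fix a regular model and $B>0$. Fix also a constant $J$ such that

$$J>\max_{|z|\le B}\mathcal I(z)\qquad\text{or}\qquad J=c.\tag{3}$$

We first show that one can bet safely on the curvature while knowing $\theta^\top x$ only to constant accuracy.

**Lemma 2.2:** *There are $\gamma>0$ and $0<\delta\le1/7$, with $4\delta^2\le\gamma$, for which the following holds. Let $a(h,y)$ and $A(h,y)$ be the minimum and maximum of $f_y''$ on $[h-4\delta,h+4\delta]$. If $|h|\le B+3\delta$, $|z-h|\le2\delta$ and $0\le\kappa\le2\gamma$, then*

$$E_z\,e^{-\kappa a(h,Y)}\le1,\qquad E_z\,e^{\kappa(A(h,Y)-J)}\le1 .$$

**Proof:** If $J=c$, the second inequality is trivial, and the first does not involve $J$. So assume the first alternative in (3).

By Scheffé's lemma, $z\mapsto p(\cdot|z)$ is continuous in $L^1$. Since $f_y''$ is bounded and continuous, $\mathcal I$ is continuous. Choose $\mu>0$ with $2\mu\le\mathcal I\le J-2\mu$ on a neighborhood of $[-B,B]$.

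Let $\omega_\delta(y)$ be the maximum of $|f_y''(z)-f_y''(z')|$ over $z,z'\in[-B-1,B+1]$ with $|z-z'|\le6\delta$. It is at most $2c$ and decreases to zero with $\delta$. The continuous functions $z\mapsto E_z\omega_\delta(Y)$ therefore decrease to zero. By Dini's theorem they do so uniformly on $[-B-1,B+1]$. Hence, for all small $\delta$ and all $h,z$ as in the statement,

$$E_z\,a(h,Y)\ge\mu,\qquad E_z\,A(h,Y)\le J-\mu .$$

Both $a$ and $A$ lie in $[-c,c]$, so Hoeffding's lemma bounds both expectations in the statement by $\exp(-\kappa\mu+\kappa^2c^2/2)$. Take $\gamma=\mu/c^2$, and then $\delta$ small enough. $\square$

The weights have two parameters, $\epsilon\in(0,1]$ and $s\ge0$ with $s^2\le2\gamma$. Set

$$K=\lfloor B^2/\delta^2\rfloor,\qquad\lambda=\frac1\gamma\log\frac{2n}\epsilon,\qquad\Phi(M)=\det\big(I_n+e^{\gamma(M-\lambda I_n)}\big).$$

Each $\theta$ has its own vector $w$, initially zero, and its own symmetric matrix $M_t$, with $M_0=0$. To *probe* a vector $u$ means to repeat the update

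$$w\leftarrow w+\delta\,{\rm sign}\big(u^\top(\theta-w)\big)\,u$$

as long as $|u^\top(\theta-w)|>2\delta$. We *discard* $\theta$ as soon as a $(K+1)$st update is called for, counting over all probes. Round $t$ has three steps.

1. Probe $x^{(t)}$ and set $h_t=w^\top x^{(t)}$. Discard $\theta$ if $|h_t|>B+3\delta$.
2. Set $a_t=a(h_t,y^{(t)})$, $A_t=A(h_t,y^{(t)})$ and $N_t=M_{t-1}-a_tx^{(t)}x^{(t)\top}$. If $N_t$ has an eigenvalue $\lambda+r_t>\lambda$, let $v_t$ be its unit eigenvector with first nonzero coordinate positive. Otherwise let $r_t=0$ and $v_t=0$. Set $M_t=N_t-r_tv_tv_t^\top$.
3. Probe $v_t$ and set $b_t=w^\top v_t$.

By induction and eigenvalue interlacing, $N_t$ has at most one eigenvalue above $\lambda$, we have $r_t\le c$, and $M_t\preceq\lambda I_n$. A discarded $\theta$ has weight zero. A $\theta$ that survives round $t$ has weight

$$W_t(\theta)=\Phi(M_t)\exp\Big(\sum_{i\le t}\frac{r_i}2\big(\gamma-(v_i^\top\theta-b_i)^2\big)+\frac{s^2}2\sum_{i\le t}\|x^{(i)}\|^2(A_i-J)\Big).$$

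The first sum cancels negative curvature. The second compensates for curvature above $J$.

**Lemma 2.3:**

*(a) The weights are valid, and $W_0\le e^{\epsilon/2}$.*

*(b) If $\theta$ survives round $t$, then $\log W_t(\theta)\ge\frac{s^2}2\sum_{i\le t}\|x^{(i)}\|^2(A_i-J)$.*

*(c) The survivors of round $t$ are partitioned into at most $(4t+1)^K$ convex polyhedra, called cells. On each cell, $L_\theta(S_t)-\log W_t(\theta)+\frac\lambda2\|\theta\|^2$ is convex.*

*(d) Suppose $\|\theta^*\|\le B$ and $|u^\top(\theta-\theta^*)|\le\delta$ for every $u$ probed for $\theta$. Then $\theta$ is never discarded.*

**Proof:** (a) We have $W_0=(1+\epsilon/2n)^n\le e^{\epsilon/2}$. For validity we use the inequality

$$\det(I_n+e^{X+X'})\le\det(I_n+e^Xe^{X'})\tag{4}$$

for symmetric $X,X'$. To see it, expand $\det(I_n+C)=\sum_k{\rm tr}\wedge^kC$ in exterior powers. We have $\wedge^ke^X=e^{X^{[k]}}$, where the additive compound $X^{[k]}$ is symmetric and linear in $X$. The Golden–Thompson inequality, ${\rm tr}\,e^{C+C'}\le{\rm tr}(e^Ce^{C'})$ for symmetric $C,C'$, now gives (4) term by term.

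Fix $\theta$, $S_{t-1}$ and $x=x^{(t)}$. We may assume that $\theta$ survives step 1, which does not involve the label. We may also assume $x\ne0$, since otherwise $W_t=W_{t-1}$. Take $X=\gamma(M_{t-1}-\lambda I_n)$, $X'=-\gamma a_txx^\top$ and $u=x/\|x\|$. Then $e^{X'}=I_n+(e^{-\gamma\|x\|^2a_t}-1)uu^\top$, so (4) and the matrix determinant lemma give

$$\frac{\Phi(N_t)}{\Phi(M_{t-1})}\le1-\rho+\rho\, e^{-\gamma\|x\|^2a_t},\qquad\rho=u^\top(I_n+e^X)^{-1}e^Xu\in[0,1].$$

Neither $\rho$ nor $h_t$ depends on the label. Next, $\Phi(N_t)/\Phi(M_t)=(1+e^{\gamma r_t})/2\ge e^{\gamma r_t/2}$. Whether or not $\theta$ survives step 3, it follows that

$$\begin{aligned}\frac{W_t}{W_{t-1}}&\le\big(1-\rho+\rho e^{-\gamma\|x\|^2a_t}\big)\,e^{s^2\|x\|^2(A_t-J)/2}\\&\le\frac12\big(1-\rho+\rho e^{-2\gamma\|x\|^2a_t}\big)+\frac12e^{s^2\|x\|^2(A_t-J)} .\end{aligned}$$

The second step uses the arithmetic–geometric mean inequality and convexity of the square. Since $|\theta^\top x-h_t|\le2\delta$, Lemma 2.2 shows that the last expression has mean at most one under $p(\cdot|\theta^\top x)$.

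(b) We have $\Phi\ge1$ and $(v_i^\top\theta-b_i)^2\le4\delta^2\le\gamma$.

(c) The *record* of $\theta$ lists the probe number and the sign of each of its updates. There are $2t$ probes, so there are at most $(4t+1)^K$ records. The record and $S_t$ determine every value of $w$, and hence all of $h_i,a_i,A_i,r_i,v_i,b_i,M_i$. Having a given record is therefore a system of at most $4t+K$ linear inequalities in $\theta$.

On the resulting cell, $f''_{y^{(i)}}(\theta^\top x^{(i)})\ge a_i$. So the Hessian of the function in (c) is at least

$$\sum_{i\le t}a_ix^{(i)}x^{(i)\top}+\sum_{i\le t}r_iv_iv_i^\top+\lambda I_n=\lambda I_n-M_t\succeq0 .$$

(d) At an update with sign $\sigma$, we have $\sigma u^\top(\theta^*-w)>\delta$. As $\|u\|\le1$, the update lowers $\|\theta^*-w\|^2$ by more than $\delta^2$. This quantity starts at no more than $B^2$, so at most $K$ updates are called for. Also $|h_t-\theta^{*\top}x^{(t)}|\le3\delta$, so the test in step 1 is passed. $\square$

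### 2.3 Computing the Predictions

We use the following standard fact about log-concave functions (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Let $P\subset\mathbb R^n$ be a convex set with a membership oracle. Suppose it contains a given ball of radius $r$ and lies in a given ball of radius $R$. Let $F:P\to[-D,D]$ be convex, with an evaluation oracle. In time polynomial in $n$, $D$, $\log(R/r)$ and $1/\eta$, one can estimate $\int_Pe^{-F}$ within a factor $1\pm\eta$ with probability $3/4$. In the same time, one can sample within total variation $\eta$ of the density proportional to $e^{-F}$ on $P$.

**Lemma 2.4:** *Let $p_0$ be proportional to $e^{-V}$ on $\{\|\theta\|\le R\}$ and zero elsewhere, where $R\ge B$. Suppose $V$ can be evaluated, $0\le V\le D$, and $V-\frac\alpha2\|\theta\|^2$ is convex. Then the prediction of WMA in round $t$ can be evaluated within a factor $1\pm\eta$, with probability $3/4$, in time polynomial in $n,t,G,D,R,1/\eta$ and*

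$$\Lambda=\exp\big((\lambda-\alpha)_+R^2/2\big).$$

**Proof:** The normalization of $p_0$ cancels in $Z_t/Z_{t-1}$, and the loss $L_0$ of $\theta=0$ can be computed directly. So it suffices, for each $t$, to estimate the integral of $e^{-F}$ over the survivors in the ball, where

$$F(\theta)=L_\theta(S_t)-L_0(S_t)-\log W_t(\theta)+V(\theta).$$

Survivors satisfy $|\theta^\top x^{(i)}|\le B+1$ and $1\le\Phi(M_t)\le2^n$. Thus $|F|\le D'$, where $D'=O(D+n+t+tG)$.

We first dispose of thin cells. Let $r_0=\min(\delta,B)$, and measure volume in units of the unit ball. By Lemma 2.3(d) with $\theta^*=0$, every $\theta$ with $\|\theta\|\le r_0$ survives, so the integral is at least $e^{-D'}r_0^n$. The volume of a convex body is at most its inradius times its surface area. A convex subset of the ball with inradius at most $r$ therefore has volume at most $rnR^{n-1}$. With

$$r=\frac{\eta\, e^{-2D'}r_0^n}{nR^{n-1}(4t+1)^K},$$

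all such cells together contribute at most a fraction $\eta$ of the integral. Note that $\log(R/r)$ is polynomial.

Now enumerate the records, and intersect each cell with the ball. Finding the inradius is a convex program. The ellipsoid method either finds an inscribed ball of radius $r/2$, or certifies that the inradius is at most $r$, in which case we skip the cell.

On each remaining set $P$, the function $\tilde F=F+\frac12(\lambda-\alpha)_+\|\theta\|^2$ is convex by Lemma 2.3(c). Moreover,

$$\int_Pe^{-F}=\Big(\int_Pe^{-\tilde F}\Big)\,E\big[e^{\tilde F-F}\big],$$

where the expectation is under the density proportional to $e^{-\tilde F}$ on $P$. The fact above gives the first factor. The second is the mean of a variable in $[1,\Lambda]$. It is estimated by averaging polynomially many samples, each accurate to $\eta/\Lambda$ in total variation. Reduce the failure probabilities by taking medians, sum over the cells, and rescale $\eta$. $\square$

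### 2.4 An Improved Upper Bound for Generalized Linear Models

We can now state the main result.

**Theorem 2.5:** *Fix a regular model, $B>0$, $\epsilon\in(0,1]$, and $J$ satisfying (3). There are a constant $T_0$ and an efficient predictor $q$, taking $n\ge1$, $\nu>0$ and $T\ge T_0$ as inputs, such that for all sequences $S$ of length $T$ and all $\|\theta^*\|\le B$,*

$$L_q(S)\le L_{\theta^*}(S)+\frac{\|\theta^*\|^2}{2\nu^2}+\frac n2\log\Big(1+\frac{TJ\nu^2}{n}\Big)+\epsilon.\tag{5}$$

The constant $T_0$ does not depend on $n$ or $\nu$. With $J=c$, the theorem gives (1), up to $\epsilon$, in polynomial time. With $J$ close to the Fisher information it gives a smaller bound. In Cauchy regression, for example, $c=2$ is replaced by any $J>1/2$. For Student-$t$ models the ratio $c/\mathcal I=(d+3)/d$ can be arbitrarily large. Taking $\nu^2=B/\sqrt{TJ}$ gives the dimension-free regret $B\sqrt{JT}+\epsilon$, where (1) gives $B\sqrt{cT}$.

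**Proof:** We begin with two reductions. First, we may assume $n\le T$. Otherwise, express the inputs in the orthonormal basis that Gram–Schmidt builds online, padding with zeros to $T$ coordinates. Projecting $\theta^*$ onto this basis preserves its loss and does not increase its norm. Also, $n\log(1+TJ\nu^2/n)$ increases with $n$.

Second, let $v_*$ be the positive root of $TJv^2=B^2(1+TJv/n)$, so that

$$\frac B{\sqrt{TJ}}\le v_*\le\frac{B^2}n+\frac B{\sqrt{TJ}} .$$

Differentiation shows that, whenever $\|\theta^*\|\le B$, the right side of (5) is nondecreasing in $\nu^2$ on $[v_*,\infty)$. So we may assume $\nu^2\le v_*$.

Now put

$$s^2=\frac{\nu^2}{1+TJ\nu^2/n}\le\frac{v_*}{1+TJv_*/n}=\frac{B^2}{TJv_*}\le\frac B{\sqrt{TJ}}.\tag{6}$$

This is at most $2\gamma$ for large $T$. Our predictor is WMA with this $s$. We take $p_0$ to be the $\mathcal N(0,\nu^2I_n)$ density, set to zero outside the ball of radius $R=B+\sqrt n$.

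*Running time.* Apply Lemma 2.4 with $V=\|\theta\|^2/2\nu^2$ and $\alpha=\nu^{-2}$. The two reductions give $\alpha\ge\sqrt n/(B^2+B/\sqrt J)$. Since $\lambda$ grows only logarithmically in $n$, we have $\Lambda=1$ for all $n$ above a constant. For the remaining $n$, both $\lambda$ and $R$ are bounded, and so is $\Lambda$.

*The variational distribution.* Kakade and Ng take $Q=\mathcal N(\theta^*,s^2I_n)$. We condition this distribution so that it contains only survivors. Fix $S$, and let $U$ consist of the $n$ coordinate vectors and every vector probed for any $\theta$. It contains all the inputs, since $\theta=0$ is never discarded. A probed vector is determined by the probe number and the record so far, so $|U|\le3T(4T+1)^K$.

Let $\xi\sim\mathcal N(0,s^2I_n)$, and let $\mathcal E$ be the event that $|u^\top\xi|\le\delta$ for all $u\in U$. By (6) and a union bound,

$$\tau:=1-P(\mathcal E)\le6T(4T+1)^K\exp\Big(-\frac{\delta^2\sqrt{TJ}}{2B}\Big).\tag{7}$$

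Take $T$ large enough that $\tau\le1/2$. Let $Q$ be the law of $\theta=\theta^*+\xi$ given $\mathcal E$. Every such $\theta$ has norm at most $R$, and it survives by Lemma 2.3(d). The event $\mathcal E$ is symmetric, so $E_Q\xi=0$.

For a standard normal variable $\zeta$, Cauchy–Schwarz gives $E[\zeta^2;\mathcal E^c]\le\sqrt{3\tau}$. Hence $1-\sqrt{3\tau}\le E[\zeta^2|\mathcal E]\le1/(1-\tau)$. It follows that, for every $u\in\mathbb R^n$,

$$\big|E_Q(u^\top\xi)^2-s^2\|u\|^2\big|\le2\sqrt\tau\,s^2\|u\|^2.\tag{8}$$

*The divergence term.* Using $s^{-2}-\nu^{-2}=TJ/n$ and (8),

$$\begin{aligned}KL(Q\|p_0)&=-\log(1-\tau)+n\log\frac\nu s+\frac{\|\theta^*\|^2}{2\nu^2}-\frac{TJ}{2n}E_Q\|\xi\|^2\\&\le2\tau+\frac n2\log\Big(1+\frac{TJ\nu^2}n\Big)+\frac{\|\theta^*\|^2}{2\nu^2}-\frac{TJs^2}2+TJs^2\sqrt\tau .\end{aligned}\tag{9}$$

*The loss term.* Let $z_t^*=\theta^{*\top}x^{(t)}$, and let $A_t^*$ be the maximum of $f''_{y^{(t)}}$ on $[z_t^*-\delta,z_t^*+\delta]$. This number does not depend on $\xi$. Taylor's theorem and (8) give

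$$E_Q\,f_{y^{(t)}}(\theta^\top x^{(t)})\le f_{y^{(t)}}(z_t^*)+\frac{s^2}2\|x^{(t)}\|^2A_t^*+cs^2\sqrt\tau .$$

On $\mathcal E$ we have $|h_t-z_t^*|\le3\delta$, so $A_t\ge A_t^*$. By Lemma 2.3(b), the weight therefore cancels the terms containing $A_t^*$:

$$E_Q\big[L_\theta(S)-\log W_T(\theta)\big]\le L_{\theta^*}(S)+\frac{TJs^2}2+Tcs^2\sqrt\tau.\tag{10}$$

Substituting (9), (10) and $\log W_0\le\epsilon/2$ into Lemma 2.1 gives (5), with its last term replaced by

$$\frac\epsilon2+2\tau+T(c+J)s^2\sqrt\tau .$$

By (6) and (7), this is at most $\epsilon$ for all $T\ge T_0$, uniformly in $n$, $\nu$, $S$ and $\theta^*$. $\square$

### 2.5 Matching Model Averaging on Every Sequence

With $s=0$, the construction needs no horizon, and it competes with the actual loss of BMA.

**Theorem 2.6:** *Fix a regular model and $B>0$. Let BMA use a prior proportional to $e^{-V}$ on $\{\|\theta\|\le B\}$, where $V$ is convex, can be evaluated, and satisfies $0\le V\le D$. For every $\epsilon\in(0,1]$, WMA with this prior and $s=0$ satisfies*

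$$L_{\rm WMA}(S)\le L_{\rm BMA}(S)+\epsilon$$

*for all sequences of all lengths. It is efficient, with running time polynomial also in $D$ and $1/\epsilon$.*

**Proof:** By Lemma 2.3(d) with $\theta^*=\theta$, every $\theta$ in the ball survives. By part (b), $W_T\ge1$ there. Hence $-\log Z_T\le L_{\rm BMA}(S)$, and Lemma 2.1 gives the bound. Lemma 2.4 applies with $\alpha=0$ and $\Lambda=(2n/\epsilon)^{B^2/2\gamma}$. $\square$

Every loss bound for such a prior is thus attainable in polynomial time. One example is the data-dependent bound of Kakade, Seeger and Foster (2005).

**Corollary 2.7:** *Fix a regular model and $B>0$, and let $\nu^2\le B^2/n$. There is an efficient predictor $q$ such that, for all sequences of all lengths and all $\|\theta^*\|\le B$,*

$$L_q(S)\le L_{\theta^*}(S)+\frac{\|\theta^*\|^2}{2\nu^2}+\frac12\log\det\Big(I_n+c\nu^2\sum_tx^{(t)}x^{(t)\top}\Big)+1 .$$

**Proof:** Apply Theorem 2.6 with radius $3B$, $\epsilon=1/2$, and the prior $\mathcal N(0,\nu^2I_n)$ conditioned on that ball. Let $F(\theta)=L_\theta(S)+\|\theta\|^2/2\nu^2$ and $H=\nu^{-2}I_n+c\sum_tx^{(t)}x^{(t)\top}$. Then

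$$F(\theta^*+\xi)\le F(\theta^*)+\nabla F(\theta^*)^\top\xi+\tfrac12\xi^\top H\xi .$$

Use this to bound the integral of $e^{-F}$ over $\|\xi\|\le2B$ from below. By symmetry, removing the linear term can only decrease the bound. We obtain

$$e^{-L_{\rm BMA}(S)}\ge e^{-F(\theta^*)}\det(\nu^2H)^{-1/2}\,P_{\xi\sim\mathcal N(0,H^{-1})}(\|\xi\|\le2B).$$

Since $E\|\xi\|^2\le n\nu^2\le B^2$, the probability is at least $3/4$. Finally, $\log(4/3)<1/2$. $\square$

### 2.6 A Lower Bound on the Constant

For location models, and more generally when $\mathcal I$ is largest at zero, the threshold for $J$ in (3) is optimal. This holds even with unlimited computation.

**Theorem 2.8:** *Fix a regular model, $B,\epsilon>0$, and $0<J<\mathcal I(0)$. Let $n=T$ and $\nu^2=T^{-3/4}$. For all large $T$, every predictor violates (5) for some $S$ and some $\|\theta^*\|\le B$.*

**Proof:** Let $\psi(y)=-f_y'(0)\mathbf 1\{|f_y'(0)|\le C\}$, with $C$ large enough that $E_0\psi^2>J$. Let $x^{(t)}$ be the coordinate vector $e_t$, and draw the labels independently from $p(\cdot|0)$. Set $\theta_t^*=\nu^2\psi(y^{(t)})$. Then $\|\theta^*\|^2\le C^2T^{-1/2}\le B^2$ for large $T$. By Taylor's theorem,

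$$L_0(S)-L_{\theta^*}(S)-\frac{\|\theta^*\|^2}{2\nu^2}\ge\frac{\nu^2(1-c\nu^2)}2\sum_t\psi(y^{(t)})^2 .$$

Every predictor has $E[L_q(S)-L_0(S)]\ge0$. So (5) would imply $T\nu^2(1-c\nu^2)E_0\psi^2\le T\nu^2J+2\epsilon$. This fails for large $T$, because $\nu\to0$ and $T\nu^2\to\infty$. $\square$

BMA with the Gaussian prior does not reach this threshold. In Cauchy regression, take the same $n$, $\nu$ and inputs, with all labels zero and $\theta^*=0$. Its regret is $-T\log E(1+\nu^2\zeta^2)^{-1}\sim T\nu^2$, where $\zeta$ is standard normal. As $J\downarrow1/2$, this is asymptotically four times the regret allowed by (5).

## 3 Computational Lower Bounds

We now show that our algorithm cannot be replaced by an implementation of BMA. We then show that our two additional hypotheses cannot be removed.

### 3.1 Model Averaging for Cauchy Regression

**Theorem 3.1:** *Consider Cauchy regression, $f_y(z)=\log\pi+\log(1+(y-z)^2)$. Let the prior be either uniform on the unit ball or $\mathcal N(0,I_n/n)$. It is NP-hard to approximate $L_{\rm BMA}(S)$ within additive error one.*

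In particular, BMA is not efficient unless ${\rm NP}\subseteq{\rm BPP}$. This is consistent with Theorem 2.6, since WMA may lose much less than BMA.

**Proof:** Given $m$ quadruples of indices from $\{1,\dots,n\}$, it is NP-complete to decide whether some $\sigma\in\{\pm1\}^n$ sums to zero on each quadruple (Schaefer, 1978). Let $y_0=1+1/(16n)$ and $d=\sqrt{y_0^2-1}$, so that $1/(8n)\le d^2\le1/(4n)$.

Form a block containing the examples $(e_i,y_0)$ and $(e_i,-y_0)$ for each $i$, and $((e_i+e_j+e_k+e_l)/4,\,0)$ for each quadruple. For an explicit constant $C_0$, the loss on this block is

$$C_0+\sum_i\log\Big(1+\frac{(\theta_i^2-d^2)^2}{4y_0^2}\Big)+\sum_{(i,j,k,l)}\log\Big(1+\frac{(\theta_i+\theta_j+\theta_k+\theta_l)^2}{16}\Big).$$

Let $S$ consist of $N=(n+m)^4$ copies of the block.

If a solution $\sigma$ exists, then $\theta^*=d\sigma$ is a global minimizer, with loss $NC_0$ and norm at most $1/2$. Since $c=2$, we have $L_\theta(S)\le NC_0+T\|\theta-\theta^*\|^2$. Integrating over the ball of radius $1/(2\sqrt T)$ around $\theta^*$ gives $L_{\rm BMA}(S)\le NC_0+O(n\log T)$ for the uniform prior. For the Gaussian prior, this follows from (1).

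If no solution exists, consider any $\theta$. Either some $|\theta_i|$ differs from $d$ by at least $d/4$, or some quadruple has a sum of magnitude at least $d$. In both cases the block loss is at least $C_0+\Omega(n^{-2})$. Hence $L_{\rm BMA}(S)\ge NC_0+\Omega((n+m)^2)$, which separates the two cases for all large instances. $\square$

### 3.2 Vanishing Information and Large Comparators

In the *noisy 3-XOR* problem, one sees $m$ independent equations $(i,j,k,b)$, with independent uniform indices in $\{1,\dots,n\}$. In the null case, $b$ is a uniform sign. In the planted case, $b=\sigma_i\sigma_j\sigma_k$ for a hidden uniform $\sigma\in\{\pm1\}^n$, flipped with probability $1/10$. It is widely conjectured that no polynomial-time test distinguishes the two cases when $m$ is polynomially smaller than $n^{3/2}$. Assumptions of this kind originate with Feige (2002) and Alekhnovich (2003). We need hardness only at $m=\lceil n\log^3n\rceil$.

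Let $y\in\{\pm1\}$ and $p(y|z)=(1+yg(z))/2$. Here $g$ is smooth and odd, $|g|\le3/4$, and $g'$ and $g''$ are bounded. Consider two settings.

(a) We have $g(z)=z^3/2$ on $[-1,1]$, $g'>0$ away from zero, and $B=1$. The Fisher information vanishes at a single point.

(b) We have $g(z)=z^3/2$ at $z=1/3$ and $z=1$, $g'>0$ everywhere, and $B=\sqrt n$. The model is regular, but $B$ grows.

In both settings, (1) with $\nu=1$ gives regret $O(n\log T)$ against all $\|\theta^*\|\le B$.

**Theorem 3.2:** *Suppose that, in either setting, an efficient predictor has regret $O(n\log T)$ against all $\|\theta^*\|\le B$. Then a polynomial-time test solves noisy 3-XOR with $m=\lceil n\log^3n\rceil$ and error probability $o(1)$.*

**Proof:** In (a), let $\rho=n^{-1/2}$ and $N=\lceil n^3/\log n\rceil$. In (b), let $\rho=N=1$. Put $\beta=\rho^3$ and $\zeta=N\beta^2$, so that $m\zeta\ge n\log^2n$.

For each equation, draw uniform signs $\chi_1,\chi_2,\chi_3$. Set $x=(\chi_1e_i+\chi_2e_j+\chi_3e_k)/3$ and $b'=\chi_1\chi_2\chi_3b$. Present $x$ for $N$ rounds, with independent labels of mean $\beta b'$. The test estimates the gain $\Gamma=T\log2-L_q(S)$ within one, with high probability. It answers "planted" if the estimate exceeds $m\zeta/100$.

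In the planted case, take $\theta^*=\rho\sigma$. Then $g(\theta^{*\top}x)=\beta X^3/54$, where $X=\chi_1\sigma_i+\chi_2\sigma_j+\chi_3\sigma_k$ is a sum of three independent signs. We have $E[b'X^3]=0.8\cdot6$ and $EX^6=183$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the expected gain of $\theta^*$ in one round is at least

$$\beta^2\Big(\frac{4.8}{54}-\frac{183}{54^2}\Big)\ge\frac{\beta^2}{40}.$$

Given $x$ and $b'$, its gain on one equation has mean $O(\zeta)$ and variance $O(\zeta)$. Given $\sigma$, the equations are independent. By Chebyshev's inequality, its total gain is at least $m\zeta/50$ with probability $1-o(1)$. The regret is $O(n\log n)=o(m\zeta)$, so the test answers correctly.

In the null case, condition on the inputs. The $b'$ are then independent uniform signs. If the labels were fair coins, we would have $Ee^\Gamma\le1$, and so $P(\Gamma\ge u)\le e^{-u}$. In (b) they are fair coins, and we are done. In (a), their likelihood ratio with respect to fair coins has second moment

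$$\Big(\frac{(1+\beta^2)^N+(1-\beta^2)^N}2\Big)^m\le(\cosh\zeta)^m\le e^{m\zeta^2/2}.$$

By Cauchy–Schwarz, $P(\Gamma\ge m\zeta/200)\le\exp(m\zeta^2/4-m\zeta/400)$. This tends to zero, because $\zeta\to0$ and $m\zeta\to\infty$. $\square$
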